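\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{url}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmsg}{\mathbf{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}^{c}}
\newcommand{\Lct}{\mathcal{L}^{*}_{\mathrm{CT}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Direct Proof of a Bitrate Lower Bound for Event-Based Encoding of Continuous-Time Gauss-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
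Cuvelier, Ogden, and Tanaka bounded from below the bitrate needed to track a continuous-time (CT) vector Gauss-Markov process in mean square, when binary packets are sent on a periodic time grid without prefix constraints. We give a short proof of their bound and of the semidefinite formula that evaluates it. Between packets, data processing gives a minimum rate of growth for the conditional entropy of the state. The packets must remove this entropy, and averaging over time yields the bound. The proof uses no discrete-time rate-distortion theory and no approximation of sampling by a continuous sensor. As in the original theorem, the source is time-invariant with positive definite noise and initial covariances. Its stability, which was also assumed there, is not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

An event-based encoder may stay silent, and its silence tells the receiver something about the source. The number of bits it sends can therefore be smaller than the amount of information it conveys. A converse for such an encoder has to account for this, and it also has to relate packets sent at discrete instants to an estimation error that accumulates in continuous time (CT).

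Cuvelier, Ogden, and Tanaka \cite{cot} proved such a converse for vector Gauss-Markov sources. If packets may be sent every $\tau$ seconds and the time-average mean squared error (MSE) is at most $D$, their main theorem says that the bitrate is at least $\theta^{-1}(\tau\Ic(D))/\tau$. Here $\theta$ is an explicit function that converts expected length to entropy, and $\Ic(D)$ is the least information rate of a Kalman-Bucy filter with MSE at most $D$.

The proof in \cite{cot} passes to discrete time (DT) and then returns. It first rewrites the distortion in terms of samples and imports the log-determinant formula for the DT causal rate-distortion function from \cite{tkpm,tanaka15}. It then perturbs that program and imitates its solution by a periodic CT sensor with short, strong pulses, letting the pulse width and the perturbation tend to zero. A cluster point argument and a convergence theorem for Riccati equations finally replace the periodic sensor by a constant one.

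We work instead with the error covariance $P_t$ of the given code. While no packet arrives, the conditional entropy of the state gains at least as much as $\frac12\log\det P_t$ does. The derivative of the latter is exactly the convex function of $P_t$ whose constrained minimum is $\Ic(D)$. Jensen's inequality then gives the theorem.

\subsection{Related work}

We know of no proof of the vector bound other than that of \cite{cot}. For scalar sources, the CT causal rate-distortion function goes back to Gorbunov and Pinsker \cite{gp}. Nakahira \emph{et al.} \cite{nakahira} extend the lower bound to controlled scalar diffusions by discretizing time and passing to a limit. Guo and Kostina \cite{guo} find optimal event-based codes for a class of scalar Markov processes.

The ingredients of our proof have precedents. Telescoping conditional entropies is the method of the data-rate converses of Nair and Evans \cite{nair} and Kostina and Hassibi \cite{kostina}. Those works control the effect of the noise by the entropy power inequality, which retains only a determinant. We keep the whole covariance matrix by using a conditional form of the ``worst additive noise'' inequality (see \cite{diggavi}), with its standard proof by relative entropy. The balance between information supplied to and dissipated by a Kalman-Bucy filter is studied by Mitter and Newton \cite{mitter}. The inequality between entropy and length is from the theory of one-to-one codes \cite{alon,szpankowski}, and it plays the same role here as in \cite{cot}.

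Tanaka, Skoglund, and Ugrinovskii \cite{tsu} derived the semidefinite program for constant sensor gains, and we take from them the choice of gain and the Lyapunov identity \eqref{eq:lyap}. Time-varying gains are treated in \cite{tzus}. Averaging a covariance trajectory and applying Jensen's inequality is the idea behind \cite[Lemma 1]{cot}, which in turn follows \cite{tanaka15}.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove \cite[Theorem 1]{cot} for all $D>0$ and $\tau>0$ by applying the entropy balance and the time average directly to the code. This removes the DT rate-distortion function and the pulsed sensor from the argument.
\item We replace the cluster point argument by one rescaling of the averaged covariance. The resulting lemma applies to both codes and filters, so it also yields the semidefinite formula \cite[Lemma 1]{cot}.
\end{enumerate}
Both results assume positive definite noise and initial covariances, as in \cite{cot}, and allow any constant drift matrix. No result of \cite{cot} is used. We rely on textbook properties of entropy \cite{cover}, Lyapunov's stability criterion, and the standard filtering formulas recalled in Section~\ref{sec:main}.

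\subsection{Notation}

Random variables are bold, and $\log$ is to base two. We write $H$, $h$, $I$, and $\KL$ for entropy, differential entropy, mutual information, and relative entropy. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. Samples are written $\bx(k)=\bx_{k\tau}$, and $\ba(i:j)=(\ba(i),\dots,\ba(j))$, which is empty if $j<i$. The set $\{0,1\}^*$ of finite binary strings includes the empty string, and $\ell(a)$ is the length of $a$. The \emph{error covariance of $\bx$ given $\bmsg$} is the deterministic matrix
\[
P=\E\big[(\bx-\E[\bx|\bmsg])(\bx-\E[\bx|\bmsg])^\top\big].
\]
The Gaussian maximum entropy bound reads
\begin{equation}\label{eq:maxent}
h(\bx|\bmsg)\le\tfrac12\log\det(2\pi eP).
\end{equation}

\section{System Model and Problem Formulation}\label{sec:model}

The source is the $\mathbb{R}^n$-valued process
\begin{equation}\label{eq:source}
d\bx_t=A\bx_t\,dt+B\,d\bw_t,\qquad \bx_0\sim\N(0,\Sigma_0),
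\end{equation}
where $A,B\in\mathbb{R}^{n\times n}$ and $\bw$ is a standard Brownian motion independent of $\bx_0$. Throughout, we assume
\begin{equation}\label{eq:assume}
W:=BB^\top\succ0,\qquad \Sigma_0\succ0.
\end{equation}

Fix $\tau>0$. At time $k\tau$, for $k=0,1,\dots$, the encoder draws a packet $\ba(k)\in\{0,1\}^*$ from a Borel kernel given $\bx(0:k)$ and $\ba(0:k-1)$. The empty packet represents silence. A \emph{policy} is a sequence of such kernels. We use only the following consequence of causality:
\begin{equation}\label{eq:causal}
(\bx(k),\ba(0:k))\text{ is independent of }(\bw_t-\bw_{k\tau})_{t\ge k\tau}.
\end{equation}

The receiver forms $\hat\bx_t=\E[\bx_t|\ba(0:\lfloor t/\tau\rfloor)]$, which has the least MSE among estimates based on the packets received so far. For $D>0$, the distortion constraint is
\begin{equation}\label{eq:dist}
\limsup_{T\to\infty}\frac1T\int_0^T\E\|\bx_t-\hat\bx_t\|^2dt\le D.
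\end{equation}
The minimum bitrate is
\begin{equation}\label{eq:rate}
\Lct(D,\tau)=\inf\ \limsup_{K\to\infty}\frac1{K\tau}\sum_{k=0}^{K-1}\E[\ell(\ba(k))],
\end{equation}
where the infimum is over policies satisfying \eqref{eq:dist}, and is $+\infty$ if there are none.

\section{Main results}\label{sec:main}

We first recall the filtering problem that defines $\Ic$. A sensor with gain $C_t\in\mathbb{R}^{n\times n}$ outputs $d\by_t=C_t\bx_tdt+d\bv_t$, where $\bv$ is a standard Brownian motion independent of the source. Put
\begin{equation}\label{eq:Lambda}
\Lambda(X)=AX+XA^\top+W.
\end{equation}
The Kalman-Bucy estimate $\hat\bx^C_t=\E[\bx_t|\by_{[0,t]}]$ and its error covariance $X_t$ satisfy \cite{kb}
\begin{align}
d\hat\bx^C_t&=A\hat\bx^C_tdt+X_tC_t^\top(d\by_t-C_t\hat\bx^C_tdt),\label{eq:filter}\\
\dot X_t&=\Lambda(X_t)-X_tC_t^\top C_tX_t,\qquad X_0=\Sigma_0.\label{eq:riccati}
\end{align}
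As in \cite{cot}, a measurable gain is \emph{admissible} if \eqref{eq:riccati} has a positive definite, locally absolutely continuous solution on $[0,\infty)$. Constant gains are admissible. The information conveyed by the filter is given by Duncan's formula \cite{duncan}, \cite[Theorem 1]{tzus}:\footnote{This finite-horizon identity does not involve stability. By \eqref{eq:riccati}, $C_t^\top C_t$ is locally integrable, so Duncan's theorem gives \eqref{eq:duncan} with $\by$ in place of $\hat\bx^C$. The likelihood of the source path depends on $\by$ only through the process $\int_0^tC_s^\top d\by_s$, which \eqref{eq:filter} recovers from $\hat\bx^C$. The two mutual informations are therefore equal.}
\begin{equation}\label{eq:duncan}
I(\bx_{[0,T]};\hat\bx^C_{[0,T]})=\frac1{2\ln2}\int_0^T\Tr(C_tX_tC_t^\top)\,dt.
\end{equation}
The \emph{CT information-distortion function} is
\begin{equation}\label{eq:Ic}
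\Ic(D)=\inf\ \limsup_{T\to\infty}\frac1TI(\bx_{[0,T]};\hat\bx^C_{[0,T]}),
\end{equation}
where the infimum is over admissible gains for which $\hat\bx^C$ satisfies \eqref{eq:dist}.

For $X\succ0$, define the convex function
\begin{equation}\label{eq:phi}
\varphi(X)=\frac{\Tr(X^{-1}\Lambda(X))}{2\ln2}=\frac{2\Tr A+\Tr(B^\top X^{-1}B)}{2\ln2},
\end{equation}
and let
\begin{equation}\label{eq:J}
J(D)=\inf\{\varphi(X):X\succ0,\ \Lambda(X)\succeq0,\ \Tr X\le D\}.
\end{equation}
Small positive multiples of the identity are feasible, and $\varphi\ge0$ on the feasible set, so $0\le J(D)<\infty$. The first result evaluates \eqref{eq:Ic}.

\begin{lemma}\label{lem:sdp}
Under \eqref{eq:assume}, $\Ic(D)=J(D)$ for every $D>0$. This number is also the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\inf_{X,Y\succeq0}\quad&\frac{2\Tr A+\Tr Y}{2\ln2}\\
\mathrm{s.t.}\quad&\Lambda(X)\succeq0,\ \ \Tr X\le D,\ \ \begin{bmatrix}Y&B^\top\\B&X\end{bmatrix}\succeq0.
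\end{aligned}
\end{equation}
\end{lemma}

To state the bound, let $\theta(0)=0$ and
\[
\theta(r)=r+(1+r)\log(1+r)-r\log r,\qquad r>0.
\]
Since $\theta'(r)=1+\log(1+1/r)$, this is a continuous, increasing, concave bijection of $[0,\infty)$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:assume}, for every $D>0$ and $\tau>0$,
\begin{equation}\label{eq:main}
\Lct(D,\tau)\ge\frac1\tau\,\theta^{-1}\big(\tau\Ic(D)\big).
\end{equation}
\end{theorem}

For Hurwitz $A$, these are Lemma 1 and Theorem 1 of \cite{cot}.

\section{Derivation of the main result}\label{sec:proof}

\subsection{Entropy growth between packets}

In the following lemma, $\bmsg$ stands for what the receiver knows at time $s$.

\begin{lemma}\label{lem:growth}
Suppose that $I(\bx_s;\bmsg)<\infty$ and that $(\bx_s,\bmsg)$ is independent of $(\bw_t-\bw_s)_{t\ge s}$. For $t\ge s$, let $P_t$ be the error covariance of $\bx_t$ given $\bmsg$. Then $h(\bx_t|\bmsg)$ is finite, $P_t\succ0$, $\dot P_t=\Lambda(P_t)$, and
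\begin{equation}\label{eq:growth}
h(\bx_t|\bmsg)-h(\bx_s|\bmsg)\ge\int_s^t\varphi(P_u)\,du.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=e^{A(t-s)}$ and $V_r=\int_0^re^{Au}We^{A^\top u}du$. Then $\bx_t=F\bx_s+\bxi$, where $\bxi\sim\N(0,V_{t-s})$ is independent of $(\bx_s,\bmsg)$. Writing $\bmu_t=\E[\bx_t|\bmsg]$, we get
\begin{equation}\label{eq:moments}
\bmu_t=F\bmu_s,\qquad P_t=FP_sF^\top+V_{t-s},
\end{equation}
so $\dot P_t=\Lambda(P_t)$. Also $I(\bx_t;\bmsg)\le I(\bx_s;\bmsg)$, so $h(\bx_t|\bmsg)=h(\bx_t)-I(\bx_t;\bmsg)$ is finite. By \eqref{eq:maxent}, $P_t\succ0$.

Let $p_t$ be the conditional law of $\bx_t$ given $\bmsg$. Since $\E[(\bx_t-\bmu_t)^\top P_t^{-1}(\bx_t-\bmu_t)]=n$, we have
\begin{equation}\label{eq:gap}
\E\KL\big(p_t\,\|\,\N(\bmu_t,P_t)\big)=\tfrac12\log\det(2\pi eP_t)-h(\bx_t|\bmsg).
\end{equation}
Given $\bmsg$, the channel $x\mapsto Fx+\bxi$ carries $p_s$ to $p_t$. By \eqref{eq:moments}, it also carries $\N(\bmu_s,P_s)$ to $\N(\bmu_t,P_t)$. Relative entropy does not increase through a channel, so \eqref{eq:gap} is no larger at $t$ than at $s$. That is,
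\[
h(\bx_t|\bmsg)-h(\bx_s|\bmsg)\ge\tfrac12\log\det P_t-\tfrac12\log\det P_s.
\]
This is \eqref{eq:growth}, because
\[
\frac{d}{du}\,\tfrac12\log\det P_u=\frac{\Tr(P_u^{-1}\dot P_u)}{2\ln2}=\varphi(P_u).\qedhere
\]
\end{proof}

\subsection{Averaging the covariance and establishing Lemma~\ref{lem:sdp}}

For a trajectory $P=(P_t)_{t\ge0}$ of positive definite matrices, set
\begin{equation}\label{eq:Phi}
\Phi_T(P)=\int_0^T\varphi(P_t)\,dt-\frac12\log\frac{\det P_T}{\det\Sigma_0}.
\end{equation}
We will see that a Kalman-Bucy filter with error covariance $P$ conveys exactly $\Phi_T(P)$ bits of information, and that a code conveys at least as much. The next lemma is deterministic and covers both cases.

\begin{lemma}\label{lem:avg}
Let $P_t\succ0$ be measurable and locally bounded. Suppose that
\begin{gather}
P_T\preceq\Sigma_0+\int_0^T\Lambda(P_t)\,dt\quad\text{for all }T>0,\label{eq:sub}\\
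\limsup_{T\to\infty}\frac1T\int_0^T\Tr P_t\,dt\le D.\label{eq:tr}
\end{gather}
Then $\liminf_{T\to\infty}\Phi_T(P)/T\ge J(D)$.
\end{lemma}

\begin{proof}
Let $\bar P=\frac1T\int_0^TP_tdt$. As $\Lambda$ is affine, \eqref{eq:sub} says
\begin{equation}\label{eq:avg}
0\prec P_T\preceq\Sigma_0+T\Lambda(\bar P).
\end{equation}
By \eqref{eq:tr}, $\bar P$ stays bounded as $T\to\infty$. Hence $P_T=O(T)$ and $\log\det P_T\le n\log T+O(1)$.

Fix $\epsilon>0$. For all large $T$, we have $\Sigma_0/T\preceq\epsilon W$ and $\Tr\bar P\le(1+\epsilon)D$. Then $X=\bar P/(1+\epsilon)$ is feasible in \eqref{eq:J}, since \eqref{eq:avg} gives
\[
(1+\epsilon)\Lambda(X)=\Lambda(\bar P)+\epsilon W\succeq\Lambda(\bar P)+\Sigma_0/T\succ0.
\]
Put $c=\Tr A/\ln2$. Jensen's inequality and \eqref{eq:phi} yield
\[
\frac1T\int_0^T\varphi(P_t)\,dt\ge\varphi(\bar P)=\frac{\varphi(X)+\epsilon c}{1+\epsilon}\ge\frac{J(D)+\epsilon c}{1+\epsilon}.
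\]
Substitute both estimates in \eqref{eq:Phi}, let $T\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
We first show $\Ic(D)\le J(D)$, which is the only part needed for Theorem~\ref{thm:main}. Given $X$ feasible in \eqref{eq:J}, take the constant gain $C=\Lambda(X)^{1/2}X^{-1}$. Then $XC^\top CX=\Lambda(X)$ and $\Tr(CXC^\top)=(2\ln2)\varphi(X)$. The matrix $G=A-XC^\top C$ satisfies
\begin{equation}\label{eq:lyap}
GX+XG^\top=-W-\Lambda(X)\prec0,
\end{equation}
so it is Hurwitz. By \eqref{eq:riccati}, $\Delta_t=X_t-X$ obeys
\[
\dot\Delta_t=G\Delta_t+\Delta_tG^\top-\Delta_tC^\top C\Delta_t.
\]
Since $\Delta_tC^\top C\Delta_t\succeq0$, variation of constants gives
\[
X_t\preceq X+e^{Gt}(\Sigma_0-X)e^{G^\top t},
\]
and the right side tends to $X$. Thus this gain meets the distortion constraint, and by \eqref{eq:duncan} its information rate is at most $\varphi(X)$. Taking the infimum over $X$ gives $\Ic(D)\le J(D)$.

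Conversely, take any gain that is feasible in \eqref{eq:Ic}. Its covariance $P_t=X_t$ satisfies \eqref{eq:tr}, and integrating \eqref{eq:riccati} gives \eqref{eq:sub}. Multiplying \eqref{eq:riccati} by $X_t^{-1}$, taking traces, and integrating shows that \eqref{eq:duncan} equals $\Phi_T(P)$. Lemma~\ref{lem:avg} gives $\Ic(D)\ge J(D)$.

Finally, the block constraint in \eqref{eq:sdp} forces $\ker X\subseteq\ker B^\top=\{0\}$. By Schur complements, it is equivalent to $X\succ0$ and $Y\succeq B^\top X^{-1}B$. Minimizing over $Y$ turns \eqref{eq:sdp} into \eqref{eq:J}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

Fix a policy that satisfies \eqref{eq:dist} and has a finite bitrate $L$. If there is none, \eqref{eq:main} is trivial. Each $r_k=\E[\ell(\ba(k))]$ is then finite. There are $2^j$ strings of length $j$, and the geometric law maximizes entropy on $\{0,1,\dots\}$ for a given mean. Therefore
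\begin{equation}\label{eq:length}
H(\ba(k))=H\big(\ba(k)|\ell(\ba(k))\big)+H\big(\ell(\ba(k))\big)\le\theta(r_k).
\end{equation}
In particular, $I(\bx(k);\ba(0:k))\le H(\ba(0:k))<\infty$. Together with \eqref{eq:causal}, this lets us apply Lemma~\ref{lem:growth} with $s=k\tau$ and $\bmsg=\ba(0:k)$.

Let $P_t$ be the error covariance of $\bx_t$ given the packets sent strictly before time $t$, so that $P_0=\Sigma_0$. Off the sampling instants, $\Tr P_t=\E\|\bx_t-\hat\bx_t\|^2$, which gives \eqref{eq:tr}. On each interval $(k\tau,(k+1)\tau]$, Lemma~\ref{lem:growth} gives $P_t\succ0$ and $\dot P_t=\Lambda(P_t)$. At $k\tau$, the right limit of $P$ is $\preceq P_{k\tau}$, because conditioning on one more packet cannot increase the error covariance. Hence \eqref{eq:sub} holds as well.

Write $h_k=h(\bx(k)|\ba(0:k-1))$. By \eqref{eq:growth},
\begin{align}
H(\ba(k))&\ge I(\bx(k);\ba(k)|\ba(0:k-1))\nonumber\\
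&=h_k-h(\bx(k)|\ba(0:k))\nonumber\\
&\ge h_k-h_{k+1}+\int_{k\tau}^{(k+1)\tau}\varphi(P_t)\,dt.\label{eq:step}
\end{align}
We have $h_0=\frac12\log\det(2\pi e\Sigma_0)$, and $h_K\le\frac12\log\det(2\pi eP_{K\tau})$ by \eqref{eq:maxent}. Summing \eqref{eq:step} over $k<K$, and using \eqref{eq:length} and the concavity of $\theta$, we obtain
\begin{equation}\label{eq:sum}
\theta\bigg(\frac1K\sum_{k=0}^{K-1}r_k\bigg)\ge\frac1K\sum_{k=0}^{K-1}H(\ba(k))\ge\frac{\Phi_{K\tau}(P)}K.
\end{equation}
Take the upper limit as $K\to\infty$. Since $\theta$ is continuous and increasing, Lemmas~\ref{lem:avg} and~\ref{lem:sdp} give
\[
\theta(\tau L)\ge\tau J(D)=\tau\Ic(D).
\]
Applying $\theta^{-1}$ and taking the infimum over policies proves \eqref{eq:main}.\hfill$\square$

\section{Discussion and future work}\label{sec:discussion}

The proof in \cite{cot} produces an intermediate DT bound, which is of interest because it is at least as tight as \eqref{eq:main}. We did not need it, but the same inequalities recover it.

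\begin{remark}
Let $Q=\int_0^\tau e^{A^\top t}e^{At}dt$, $b=\int_0^\tau\Tr V_t\,dt$, and $\|x\|_Q^2=x^\top Qx$. Let $R$ be the infimum of
\[
\limsup_{K\to\infty}\frac1KI(\bx(0:K-1);\bz(0:K-1))
\]
over causally generated reconstructions $\bz(k)\in\mathbb{R}^n$ with
\[
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\|\bx(k)-\bz(k)\|_Q^2\le D\tau-b.
\]
Then, as in \cite[Theorem 2 and Lemma 5]{cot},
\[
\theta\big(\tau\Lct(D,\tau)\big)\ge R\ge\tau\Ic(D),
\]
with the convention $\theta(\infty)=\infty$.

To see this, note that the extrapolation $e^{A(t-k\tau)}\bz(k)$ has integrated MSE $\E\|\bx(k)-\bz(k)\|_Q^2+b$ on $[k\tau,(k+1)\tau)$. The constraint on $\bz$ thus says that this extrapolation satisfies \eqref{eq:dist}. For the first inequality, take $\bz(k)=\hat\bx_{k\tau}$, bound the mutual information by $\sum_{k<K}H(\ba(k))$, and use \eqref{eq:sum}. For the second, take any feasible $\bz$ with a finite information rate. The conditional mean given $\bz(0:k)$ does at least as well as the extrapolation, and the chain rule gives
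\begin{multline*}
I(\bx(0:K-1);\bz(0:K-1))\\
\ge\sum_{k=0}^{K-1}I(\bx(k);\bz(k)|\bz(0:k-1)).
\end{multline*}
The left side is finite for every $K$, so Lemma~\ref{lem:growth} applies with $\bmsg=\bz(0:k)$. The argument of Section~\ref{sec:final}, with $\bz$ in place of $\ba$ and starting from the mutual information in \eqref{eq:step}, bounds the sum below by $\Phi_{K\tau}(P)$. Lemma~\ref{lem:avg} gives $R\ge\tau\Ic(D)$. The log-determinant formula for $R$ from \cite{tkpm,tanaka15} is neither used nor reproved here.
\end{remark}

We have not improved the value of the bound. As observed in \cite{cot}, the right side of \eqref{eq:main} tends to zero with $\tau$. By \eqref{eq:sum}, the entropy per second of the packets is at least $\Ic(D)$ for every $\tau$, so this degeneration comes from the conversion \eqref{eq:length} between entropy and length. On a fine grid, the timing of a rare packet can have large entropy. A bound that stays positive as $\tau\to0$ would have to limit how much of that entropy is useful for real-time estimation.

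\end{document}
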